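\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\E}{\mathbb{E}}
\title{On the Best Possible Worst-case Performance of On-line Algorithms for Integer Bin Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sum of Squares algorithm packs integer-sized items very well on average, but its worst-case ratio is at least 2. We give a deterministic polynomial-time on-line algorithm for integer sizes that, for every capacity $B$, has asymptotic expected ratio 1 under every size distribution, and has the smallest asymptotic worst-case ratio of any on-line algorithm with this property. The construction also works when the condition on the average is relaxed or dropped. Let $R^*$ be the supremum over $B$ of the best asymptotic worst-case ratio for capacity $B$, with randomization allowed. We show that $R^*$ is computable, and that a single deterministic algorithm uses at most $(R^*+\epsilon)OPT+O_\epsilon(\log B)$ bins on all integer instances. We do not determine $R^*$ numerically.
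\end{abstract}

\section{Introduction}

An instance of integer bin packing consists of a capacity $B\geq2$ and a list $L$ of items with sizes in $\{1,\ldots,B\}$. The items must be distributed over as few bins as possible, with no bin receiving total size more than $B$. We write $OPT(L)$ for the minimum and $s(L)$ for the total size of the items. An on-line algorithm $A$ knows $B$, and must place each item for good before learning anything about the rest of the list. We write $A(L)$ for the number of bins it uses. If $A$ is randomized this is an expectation, the list being fixed in advance.

Fix $B$. The {\em worst-case ratio} of $A$ is the upper limit of $A(L)/OPT(L)$ as $OPT(L)\to\infty$. Its {\em expected ratio} is the supremum, over all distributions $F$ on $\{1,\ldots,B\}$, of $\limsup_n \E[A(L)]/\E[OPT(L)]$, where $L$ consists of $n$ independent samples from $F$.

The {\em Sum of Squares} algorithm (SS) of~\cite{CJK99} places each item so as to minimize $\sum_{h=1}^{B-1}n_h^2$, where $n_h$ counts the bins of {\em level} $h$, that is, with contents of total size $h$. It has sublinear expected waste whenever the optimal packing does, and a variant has expected ratio 1~\cite{sumsq}. For other algorithms that are asymptotically optimal on average, see~\cite{RT,GR}. Csirik, Johnson and Kenyon~\cite{note} studied what SS gives up in the worst case. They bounded its ratio by $25/9$, against a lower bound of 2 from~\cite{sumsq}. Kamali and L\'opez-Ortiz~\cite{KL} combine a worst-case ratio of about $1.636$ with optimality on average, but only for the uniform distribution.

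This raises the question of how good in the worst case an algorithm that is good on average can be. For $\gamma\geq1$, let $R_B(\gamma)$ be the infimum of the worst-case ratios of all on-line algorithms for capacity $B$, deterministic or randomized, whose expected ratio is at most $\gamma$. Put
$$R(\gamma)=\sup_B R_B(\gamma),\qquad R^*=R(2).$$
The expected ratio never exceeds the worst-case ratio, and worst-case ratios below 2 are achievable. The condition $\gamma=2$ is therefore no restriction, and $R^*$ is the optimal ratio for on-line integer bin packing. It lies between $248/161=1.5403\ldots$~\cite{BBG} and $1.57829$~\cite{AH}. See~\cite{Martin} for recent refinements of the known bounds for on-line bin packing.

We construct algorithms that attain these optimal ratios.

\begin{theorem}\label{thm:alg}
For every rational $\gamma\in[1,2]$ there is a deterministic on-line algorithm $A$ for integer sizes, running in time polynomial in $|L|$ and $\log B$, with the following properties.
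\begin{itemize}
\item[(a)] For every $B$, its expected ratio is at most $\gamma$ and its worst-case ratio is exactly $R_B(\gamma)$. This number is less than $1.692$.
\item[(b)] For every $\epsilon>0$ there is a constant $C_\epsilon$ such that, for all $B$ and $L$,
$$A(L)~\leq~(R(\gamma)+\epsilon)\,OPT(L)+C_\epsilon\log B.$$
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:comp}
Given rationals $\gamma\in(1,2]$ and $\epsilon>0$, one can compute $R(\gamma)$ to within $\epsilon$. In particular, $R^*$ is a computable number.
\end{theorem}

Part (b) shows that $R^*$ does not depend on holding $B$ fixed. Let $g$ be nondecreasing and unbounded with $\log g(x)=o(x)$, for example $g(x)=x^{10}$. On the instances with $B\leq g(OPT(L))$, our algorithm for $\gamma=2$ has asymptotic ratio at most $R^*$. No on-line algorithm does better, since these instances include all long enough lists of each fixed capacity. Thus the question of whether randomization helps in on-line bin packing~\cite{Chandra} has a negative answer when sizes have $o(OPT)$ bits.

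\smallskip
{\bf Discussion.}
The closest earlier result is due to Chen, Ye and Zhang~\cite{CYZ}, who come within $\epsilon$ of the best deterministic worst-case ratio when $B$ is a constant. Schemes of this kind were introduced for scheduling in~\cite{GMMW}. Solving one capacity after another gives lower bounds that converge to $R^*$, but never gives an upper bound on it. Our main point is that finitely many capacities, depending only on $\epsilon$, account for all the others. We solve a finite game for these capacities, and then use a sum-of-squares rule to deal any input out among many copies of the game. As with the spanning tree algorithm of~\cite{PR}, optimality is proved without knowing the optimal value.

The constants are far too large for practical use, and we obtain no new digits of $R^*$. Our average-case guarantee concerns the ratio only, whereas~\cite{sumsq} also bounds the lower-order term. We do not know whether $R(1)$ is computable, or whether $R^*$ remains achievable with sizes of unlimited precision. The deterministic lower bound of $1.54278$ in~\cite{LB} uses a precision that grows rapidly with the length of the list, and is not known to apply to $R^*$.

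\section{Proof of Theorem~\ref{thm:alg}}

Let $L[\theta]$ be the number of items of $L$ with size at least $\theta$, so that $L[1]=|L|$. Let $L_t$ be the prefix of length $t$, and let $mL$ contain $m$ copies of every item of $L$. Put $LP(L)=\lim_m OPT(mL)/m$. This is the value of the usual configuration linear program, so it is rational and computable, and $s(L)/B\leq LP(L)\leq OPT(L)$. We shall often use the following comparison, which underlies the grouping technique of~\cite{FL}.

\begin{lemma}\label{lem:compare}
If $\lambda,D\geq0$ and $L[\theta]\leq\lambda L'[\theta]+D$ for all $\theta$, then $LP(L)\leq\lambda LP(L')+D$.
\end{lemma}

{\bf Proof.} Give each of the $\lceil mD\rceil$ largest items of $mL$ a bin of its own. The rest can be matched one-to-one with items of $\lceil\lambda m\rceil L'$ that are at least as large. Divide by $m$ and let $m\to\infty$. $\square$

\smallskip
To treat the average case deterministically, we measure how far a list is from having steady frequencies. Let
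$$\dev(L)=\min_p\,\max_{t,\theta}\,\bigl|L_t[\theta]-t\,p(\theta)\bigr|,$$
where $p$ ranges over all functions from $\{1,\ldots,B\}$ to $[0,1]$. This too is rational and computable. Neither $LP$ nor $\dev$ increases when we pass to a prefix.

Throughout, $\gamma$ is fixed and $\ell=\lceil\log_2B\rceil$. Constants in $O(\cdot)$ are absolute unless a subscript says otherwise. In Steps 1--5, $u\geq2$ is an integer accuracy parameter and $N=u^{18}$.

\smallskip
{\bf Step 1: The finite game.}
A {\em table} of capacity $b$ and multiplicity $m$ is a deterministic on-line rule for lists of at most $N$ items that packs $m$ copies of each item when the item arrives. Let $T(L)$ be the number of bins it uses, divided by $m$.

We need one fact from~\cite{LL}: if an item of size $s$ has weight $1/\lfloor b/s\rfloor$, then any items that fit together in a bin have total weight at most $h_\infty=1.6910\ldots$ Hence any list has total weight at most $h_\infty LP(L)$.

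\begin{lemma}\label{lem:table}
Given $u$ and $b$, one can compute a table of capacity $b$ and a rational $\rho=\rho(u,b)\leq\min\{h_\infty,R_b(\gamma)\}$ such that, for all $L$ with $|L|\leq N$,
\begin{align}
T(L)&\leq\rho\,LP(L)+15N/u,\label{eq:worst}\\
T(L)&\leq\gamma\,LP(L)+15N/u+u^2\dev(L).\label{eq:avg}
\end{align}
\end{lemma}

{\bf Proof.} We use an on-line version of the level-flow linear program of~\cite{sumsq}. For each nonempty list $K$ of at most $N$ items, let $s_K$ be the size of its last item. For $0\leq h\leq b-s_K$, a variable $x(K,h)\geq0$ gives the fraction of the copies of this item that go into bins of level $h$. For other $h$ we set $x(K,h)=0$. We require $\sum_hx(K,h)=1$ and, for all $L$ and all $h\geq1$,
$$\sum_K\bigl(x(K,h-s_K)-x(K,h)\bigr)\geq0,$$
where $K$ runs over the nonempty prefixes of $L$. With $T(L)=\sum_Kx(K,0)$, we minimize $\rho\geq1$ subject to these constraints, (\ref{eq:worst}) and (\ref{eq:avg}).

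A rational solution with common denominator $m$ is a table. When the last item of $K$ arrives, we put one copy into each of $mx(K,h)$ bins of level $h$, for $h=0,1,\ldots$ in turn. The displayed constraint says that these bins exist. Conversely, any randomized rule for packing $m$ copies that satisfies (\ref{eq:worst}) and (\ref{eq:avg}) in expectation gives a feasible solution, by taking expectations. It thus suffices to exhibit such rules.

Let $A'$ be an algorithm for capacity $b$ with worst-case ratio $r\leq2$ and expected ratio at most $\gamma$. Cut $L$ into {\em windows} of $N/u$ items, and let $P$ be the first. Call a complete window $W$ {\em close} if $|W[\theta]-P[\theta]|\leq4N/u^2$ for all $\theta$. The rule is as follows.
\begin{itemize}
\item Every copy of an item of $P$ gets a private bin.
\item If a later window begins and all earlier windows were close, draw $mN/u$ independent uniform samples from $P$ and have $A'$ pack them as placeholders. Every copy of an item of this window takes the smallest free placeholder of this window that can hold it. If there is none, it gets a private bin.
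\item Once a window has ended without being close, the copies of all remaining items are passed directly to the same run of $A'$.
\end{itemize}
Suppose that placeholders were drawn for $j\leq u$ windows, and let $Q$ be the list of items passed directly. Below, $o(1)$ refers to $m\to\infty$. It is uniform because there are only finitely many lists $L$.

Consider a window $W$ with placeholders $X$ in which some copy got a private bin. Let $\theta-1$ be the size of the largest placeholder left free, or 0 if there is none. All placeholders of size at least $\theta$ were taken by copies of size at least $\theta$, and all smaller copies found placeholders. So the number of private bins is $mW[\theta]-X[\theta]$. If $W$ is close, its expectation is at most $m(4N/u^2+o(1))$ by the law of large numbers. All but the last of the $j$ windows are close. Private bins, including those of $P$, therefore contribute at most $6N/u+o(1)$ to $T(L)$.

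Let $Y$ consist of $jP$ and $Q$. The first $j$ windows of $L$, counting $P$ itself, are close. Hence $Y[\theta]\leq L[\theta]+4N/u$, and $LP(Y)\leq LP(L)+4N/u$ by Lemma~\ref{lem:compare}. The list given to $A'$ has expected optimum $m(LP(Y)+o(1))$, so $A'$ contributes at most $r\,LP(Y)+o(1)$. For large $m$ this gives (\ref{eq:worst}) with $\rho=r$.

If $\dev(L)\leq N/u^2$, then every complete window is close and $Q$ is empty. In this case $A'$ has seen only independent samples from one distribution. It contributes at most $\gamma LP(Y)+o(1)$, and (\ref{eq:avg}) follows. If $\dev(L)>N/u^2$, then (\ref{eq:avg}) holds because $T(L)\leq N$.

Finally, in place of $A'$ we may pack the placeholders of each window optimally, and pack the copies of each item of $Q$ by themselves, $\lfloor b/s\rfloor$ to a bin. Up to $o(1)$, this contributes at most the weight of $Y$, and it contributes $LP(Y)$ when $Q$ is empty. So $\rho=h_\infty$ is feasible. If $R_b(\gamma)<h_\infty$, we let $r$ tend to $R_b(\gamma)$ in the first rule. $\square$

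\smallskip
{\bf Step 2: One capacity serves for all larger ones.}
The next lemma is the back-and-forth argument for linear arithmetic, in the style of~\cite{FR}.

\begin{lemma}\label{lem:translate}
There is a computable integer $b(N)\geq N$ with the following property. Any list of at most $N$ items, all larger than $B/N$, can be translated on-line into a list of capacity $b(N)$ so that comparisons between sizes are preserved, and a multiset of the items fits in a bin if and only if its translation does.
\end{lemma}

{\bf Proof.} Let $a_0=a'_0=1$, and let $a_t$ be the size of item $t$ divided by $B$. Put $Z_N=N$ and $Z_{t-1}=2Z_t^2$. We choose $a'_t\in(0,1]$ so that every integer linear form with coefficients of absolute value at most $Z_t$ has the same sign at $(a_0,\ldots,a_t)$ as at $(a'_0,\ldots,a'_t)$. This holds for $t=0$.

A {\em breakpoint} at time $t$ is an expression $y/q$, where $1\leq q\leq Z_t$ is an integer and $y$ is an integer form in the earlier variables with coefficients bounded by $Z_t$. Comparing two breakpoints amounts to finding the sign of a form with coefficients bounded by $Z_{t-1}$. So the breakpoints are ordered in the same way in both sequences. They include 0 and 1.

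If $a_t$ equals a breakpoint, let $a'_t$ be the corresponding breakpoint. Otherwise $a_t$ lies between two consecutive ones, and we let $a'_t$ be the midpoint of the corresponding two. This maintains the invariant. All the $a'_t$ are multiples of $1/b(N)$, where $b(N)=\prod_{t=1}^N(2\cdot Z_t!)$.

A multiset with $N$ copies of some item fits in neither list, since the sign of $Na_t-a_0$ is preserved. Whether any other multiset fits, and how two sizes compare, is decided by a form with coefficients bounded by $N$. $\square$

\smallskip
The translation preserves packings, $LP$ and $\dev$. From now on we use the table of capacity $b=\min\{B,b(N)\}$, translating if $B>b(N)$. Then (\ref{eq:worst}) and (\ref{eq:avg}) hold for capacity $B$, provided all items are larger than $B/N$.

\smallskip
{\bf Step 3: Forming batches.}
A table expects identical copies, which we now supply. A {\em batch} is a set of $m$ slots of a common size. Each slot can hold one item of that size or less. The adaptive partition used below is familiar from data stream algorithms~\cite{HSST}.

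\begin{lemma}\label{lem:batch}
Let $m$ and $q$ be positive integers. The items of $L$ can be put into slots on-line, opening at most one batch per item, so that the list $L'$ of batch sizes satisfies
\begin{equation}\label{eq:batch}
0\leq mL'[\theta]-L[\theta]\leq\beta\quad\text{for all }\theta,\qquad\text{where }\beta=|L|/q+2qm\ell.
\end{equation}
Moreover, $m\,LP(L')\leq LP(L)+\beta$ and $m\dev(L')\leq\dev(L)+\beta$.
\end{lemma}

{\bf Proof.} Maintain a partition of $\{1,\ldots,B\}$ into intervals, initially just one. An item goes into the unfilled batch of its interval. If there is none, we open a batch whose size is the largest element of the interval. An interval with more than one element is halved as soon as it has filled $q$ batches.

There are at most $1+|L|/(qm)$ intervals, and hence at most $m+|L|/q$ empty slots. An item smaller than $\theta$ occupies a slot of size at least $\theta$ only if its interval contained both $\theta-1$ and $\theta$. At most $\ell$ intervals ever do so, and each receives at most $qm$ items. This proves (\ref{eq:batch}), and Lemma~\ref{lem:compare} gives the bound on $LP$.

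Every prefix $L'_{t'}$ is produced by some prefix $L_t$. Applying (\ref{eq:batch}) to these prefixes, at $\theta$ and at 1, gives for any $p$
\begin{equation}\label{eq:batchdev}
m\,\bigl|L'_{t'}[\theta]-t'p(\theta)\bigr|\leq\bigl|L_t[\theta]-t\,p(\theta)\bigr|+\beta,
\end{equation}
which implies the bound on $\dev$. $\square$

\smallskip
{\bf Step 4: Dealing by sums of squares.}
Suppose a list $L$ is dealt into sublists $1,\ldots,M$. Let $d_c(t,\theta)$ be the number of items of $L_t$ of size at least $\theta$ that went to sublist $c$, minus $L_t[\theta]/M$. Let $D_c=\max_{t,\theta}|d_c(t,\theta)|$.

Since $B$ may be huge compared with $N$, we do not try to make every sublist representative. We keep one sum of squares for each $\theta$ and combine these sums by exponential weights, as in~\cite{Spencer}. The capacity then affects only the number of sublists needed, and not their length.

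\begin{lemma}\label{lem:deal}
If $M\geq\ell$, any list of at most $MN$ items can be dealt deterministically and on-line so that $\sum_cD_c\leq100MN/u^3$.
\end{lemma}

{\bf Proof.} Let $a=\sqrt N$. Put $\phi(x)=x^2$ for $|x|\leq a$, and $\phi(x)=2a|x|-N$ otherwise. Then
$$|\phi'|\leq2a,\qquad\phi(x+y)\leq\phi(x)+\phi'(x)y+y^2,\qquad 2a|x|\leq\phi(x)+N.$$
Let $S_\theta=\sum_c\phi(d_c(t,\theta))$, where $t$ is the current time. Giving the next item to sublist $c$ changes the vector $(d_1,\ldots,d_M)$ by $e_c-(1/M,\ldots,1/M)$ if the item has size at least $\theta$, and leaves it unchanged otherwise. The resulting change $\delta_\theta(c)$ in $S_\theta$ thus satisfies $|\delta_\theta(c)|\leq4a$, and its average over $c$ is at most 1.

Each $\theta$ has a weight, initially 1, which is multiplied by $1+\delta_\theta(c)/(8N)$ when $c$ is chosen. We choose $c$ to minimize the new total weight. By averaging over $c$, the total grows by a factor of at most $1+1/(8N)$, so it never exceeds $Be^{M/8}$. Since $\ln(1+x)\geq x-x^2$ for $|x|\leq1/2$, the logarithm of the weight of $\theta$ is at least $S_\theta/(8N)-M/4$. As $\ln B\leq M$, we get $S_\theta\leq11MN$, and therefore
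\begin{equation}\label{eq:point}
\sum_c|d_c(t,\theta)|\leq6M\sqrt N\qquad\text{for all }t\text{ and }\theta.
\end{equation}

Now let $v=u^3$. Group the times by the value of $\lfloor vt/(MN)\rfloor$, and the thresholds by the value of $\lfloor vL[\theta]/(MN)\rfloor$. The endpoints of the groups form a grid of at most $(2v+2)^2\leq16v^2$ pairs. If $t$ and $\theta$ lie in the groups $[t^-,t^+]$ and $[\theta^-,\theta^+]$, then
$$L_{t^+}[\theta^-]-L_{t^-}[\theta^+]\leq2MN/v.$$
All counts are monotone in $t$ and $\theta$, so $D_c$ is at most $2N/v$ plus the sum of $|d_c|$ over the grid. By (\ref{eq:point}) and $N=v^6$,
$$\sum_cD_c\leq2MN/v+96v^2M\sqrt N=98MN/v.\quad\square$$

\smallskip
{\bf Step 5: Lists of bounded length.}
Let $C(u)$ be $N$ times the largest multiplicity among the tables of Lemma~\ref{lem:table} with $b\leq b(N)$.

\begin{lemma}\label{lem:module}
Let $H\geq C(u)\ell$ and $\rho=\rho(u,\min\{B,b(N)\})$. There is a deterministic on-line algorithm that packs every list $L$ of at most $H$ items, all larger than $B/u$, into at most
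$$\min\bigl\{\rho\,LP(L),\ \gamma\,LP(L)+u^2\dev(L)\bigr\}+O(H/u)$$
bins. We call this algorithm a {\em module} with accuracy $u$ and horizon $H$.
\end{lemma}

{\bf Proof.} Let $m$ be the multiplicity of the table, and form batches by Lemma~\ref{lem:batch} with $q=u^3$. Since $m\ell\leq H/N$, we have $\beta\leq2H/u^3$ and $|L'|\leq2H/m$. Deal $L'$ by Lemma~\ref{lem:deal} into $M=\lceil2H/(mN)\rceil$ sublists. Note that $M\geq\ell$ and $mMN\leq3H$.

Let $K_c$ consist of the first $N$ batches of sublist $c$, or all of them if there are fewer. Their slots are packed by a separate run of the table. The sublist has at most $D_c$ further batches, whose slots get private bins. In all we use at most $m\sum_c(T(K_c)+D_c)$ bins.

Lemma~\ref{lem:compare} gives $LP(K_c)\leq LP(L')/M+D_c$. The definition of $D_c$, used at $\theta$ and at 1, gives $\dev(K_c)\leq\dev(L')/M+2D_c$. Substitute these into (\ref{eq:worst}) and (\ref{eq:avg}), sum over $c$, and apply the last sentence of Lemma~\ref{lem:batch}. The error terms are bounded by constant multiples of $mMN/u$, $u^2\beta$ and $u^2m\sum_cD_c$, each of which is $O(H/u)$. $\square$

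\smallskip
{\bf Step 6: The algorithm.}
We must still handle small items and an unknown length. Restarting with a longer horizon would lose a constant factor, because the optimum can combine items from both sides of the restart. We therefore let many modules with staggered horizons share the input, and retire them one at a time.

All quantities in Steps 1 and 2 are bounded by a tower of exponentials in $u$ of fixed height. We may thus fix integers $\tau_{11},\tau_{12},\ldots$, given by such a tower in the index, with the following properties:
\begin{itemize}
\item $\tau_{k+1}\geq\tau_k+3k$ and $2^{\tau_k}\geq C(4^k)$;
\item for all $u\leq4^{k+1}$, the tables and the breakpoint expressions can be listed in time $2^{\tau_k}$.
\end{itemize}
For $j\geq0$, let $k_j$ be the largest $k\geq11$ with $2^{\tau_k}\ell\leq2^j$, or 10 if there is no such $k$.

The algorithm first converts $L$ into a list $G$ without small items. Items number $2^j,\ldots,2^{j+1}-1$ of $G$ form {\em stage} $j$. Suppose the next item of $G$ would belong to stage $j$, and write $k=k_j$. An arriving item larger than $B/k^2$ is appended to $G$. Any other item goes into the newest {\em container} if it fits there. Failing that, it starts a new container of size $\lfloor B/k\rfloor$, which is appended to $G$. In this case $B\geq k^2$, so the container is larger than $(k-1)B/k^2$. Thus every item of stage $j$ is larger than $B/k_j^2$. Also, a container of stage $j$ that is no longer the newest has less than a fraction $1/(k_j-1)$ of its space empty.

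It remains to pack $G$. While $k_j=10$, each item of $G$ gets a private bin. In every later stage $j$ we start the procedure of Lemma~\ref{lem:batch} afresh, with $m=k_j$ and $q=\lceil\sqrt{2^j/\ell}\,\rceil$. The $k_j$ slots of each new batch are handed, as items, to modules $j,j+1,\ldots,j+k_j-1$, one slot to each. Module $i$ has accuracy $u_i=4^{k_i}$ and horizon $H_i=2^{i+1}$. It is used only in stages $j\leq i$, so the hypotheses of Lemma~\ref{lem:module} hold. Bins that hold only empty slots are never actually used, so
$$OPT(L)\leq A(L)\leq|G|.$$

The running time is polynomial. In stage $j$ all modules in use have accuracy at most $4^{k_j+1}$ and horizon at most $4^j$, so their tables and breakpoints take time polynomial in $2^j\leq|L|$. In Lemma~\ref{lem:deal}, thresholds that are not separated by any size seen so far have equal weights and can be handled together. The weights are rationals of polynomial length.

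\smallskip
{\bf Step 7: Counting the bins.}
Let $n=|G|$, let $J$ be the last stage, and let $k=k_J$. Assume for now that $k\geq12$. The spacing of the $\tau$'s gives $k-1\leq k_j\leq k+1$ for $J-2k\leq j<J+k$. We also have
\begin{equation}\label{eq:n}
4^{18k}\ell~\leq~2^J~\leq~n~\leq~k^2LP(G).
\end{equation}
In particular $n/2^k=O(LP(G)/k)$. Call an item of $G$ {\em early} if it comes before stage $J-k$. There are at most $n/2^k$ early items.

We first compare $G$ with $L$. Take an optimal packing of $L$ and remove the items that went into containers. Give private bins to the early containers and to the newest one, and add the other containers by First Fit. Each of these has size at most $B/(k-1)$, and at most a fraction $1/(k-2)$ of it is empty. If First Fit opens a new bin, then all but one of the non-private bins are filled above $B-B/(k-1)$. In either case
$$OPT(G)\leq(1+O(1/k))\,OPT(L)+2+n/2^k,$$
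and so (\ref{eq:n}) yields
\begin{equation}\label{eq:glue}
LP(G)\leq(1+O(1/k))\,OPT(L).
\end{equation}

The private bins of the stages with $k_j=10$, and the modules $i<J-k$, hold only early items. They account for at most $n/2^k$ bins. The remaining modules are those with $J-k\leq i<J+k$. Their error terms in Lemma~\ref{lem:module} total $O(2^{J+k}/4^k)=O(n/2^k)$.

Let $G^i$ be the list given to one of these modules. It is a concatenation of the batch lists of at most $k$ stages, each with batch size $k-1$ or $k$. In each of these stages the error in (\ref{eq:batch}) is at most $5k\sqrt{n\ell}$, which by (\ref{eq:n}) is at most $\beta=5kn/4^{9k}$. All these stages lie among the first $2^{i+1}$ items of $G$. Hence (\ref{eq:batch}) and Lemma~\ref{lem:compare} give
$$LP(G^i)\leq\frac{\min\{LP(G),2^{i+1}\}}{k-1}+2\beta.$$
Next, apply (\ref{eq:batchdev}) to each of the stages, always with the function $p$ that attains $\dev(G)$. A segment of $G$ deviates from $p$ by at most $2\dev(G)$, so
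$$\dev(G^i)\leq4\dev(G)+2\beta.$$

At most $k+2\log_2k$ of our modules have $i\geq J-2\log_2k$. For the others, the numbers $2^{i+1}$ sum to at most $4\cdot2^J/k^2\leq4LP(G)$. Therefore
$$\sum_iLP(G^i)\leq\frac{k+2\log_2k+4}{k-1}\,LP(G)+4k\beta.$$
Let $\bar\rho$ be the largest value of $\rho$ among these modules. We have $u_i^2\leq16^{k+1}$ and $k16^k\beta=O(n/2^k)$. Summing Lemma~\ref{lem:module} over the modules and using (\ref{eq:glue}), we obtain
\begin{align}
A(L)&\leq(\bar\rho+\eta_k)\,OPT(L),\label{eq:final1}\\
A(L)&\leq(\gamma+\eta_k)\,OPT(L)+O\bigl(k16^k\dev(G)\bigr),\label{eq:final2}
\end{align}
where $\eta_k=c_0(\log k)/k$ for an absolute integer constant $c_0$.

To prove (b), note that $\bar\rho\leq R(\gamma)$ by Lemma~\ref{lem:table}. Choose $k_\epsilon\geq12$ so that $\eta_k\leq\epsilon$ for all $k\geq k_\epsilon$. If $k_J\geq k_\epsilon$, then (\ref{eq:final1}) applies. Otherwise $A(L)\leq n<2^{\tau_{k_\epsilon}+1}\ell=O_\epsilon(\log B)$.

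To prove (a), fix $B$. Since $n\geq|L|/B$, we have $k\to\infty$ uniformly as $|L|\to\infty$. Eventually all modules in question have $b(N)\geq B$ and use the table of capacity $B$ itself. By (\ref{eq:final1}), the worst-case ratio is at most $\min\{h_\infty,R_B(\gamma)\}$.

Once $k_j^2>B$, no item goes into a container. So $G$ and $L$ differ only in an initial segment of length $O_B(1)$, and $\dev(G)\leq\dev(L)+O_B(1)$. If the sizes are independent samples from $F$, take $p(\theta)$ to be the probability of a size at least $\theta$. Doob's maximal inequality then gives $\E[\dev(L)]=O_B(|L|^{1/2})$. By (\ref{eq:n}) we have $16^k\leq|L|^{1/9}$, so the last term of (\ref{eq:final2}) has expectation $o(|L|)$. As $OPT(L)\geq|L|/B$, the expected ratio is at most $\gamma$. By the definition of $R_B(\gamma)$, the worst-case ratio is then also at least $R_B(\gamma)$. $\square$

\section{Proof of Theorem~\ref{thm:comp}}

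For $k\geq12$, let $u=4^k$, $N=u^{18}$ and
$$\rho_k=\max_{2\leq b\leq b(N)}\rho(u,b).$$
By Lemma~\ref{lem:table}, this rational number is computable and $\rho_k\leq R(\gamma)$. We show that it is close to $R(\gamma)$.

Run the algorithm of Step 6 with $\min\{k_j,k\}$ in place of $k_j$. The derivation of (\ref{eq:final1}) and (\ref{eq:final2}) is unaffected. For any fixed $B$ and all sufficiently long lists, all the modules counted there have accuracy $4^k$, so $\bar\rho\leq\rho_k$. The modified algorithm therefore has worst-case ratio at most $\rho_k+\eta_k$ for every capacity.

Now let the sizes be independent samples from $F$. Once the accuracy has stopped growing, the arriving size and the free space in the newest container together form a finite Markov chain, whose state determines what is appended to $G$. The frequency of each state of a finite chain converges almost surely, and $|G|\geq|L|/B$. Hence $G_t[\theta]/t$ converges almost surely for each $\theta$. Taking the limits as $p$ shows that $\dev(G)/|L|\to0$ almost surely, and so also in expectation. By (\ref{eq:final2}), the expected ratio is at most $\gamma+\eta_k$.

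To bring the expected ratio down to $\gamma$, toss a coin before the first item. With probability $\lambda=\eta_k/(\gamma+\eta_k-1)$, run the algorithm of Theorem~\ref{thm:alg} that has expected ratio 1. Otherwise run the modified algorithm. The mixture has expected ratio at most $\lambda+(1-\lambda)(\gamma+\eta_k)=\gamma$, and worst-case ratio at most $\rho_k+\eta_k+2\lambda$. Since this holds for every $B$,
$$\rho_k~\leq~R(\gamma)~\leq~\rho_k+\left(1+\frac{2}{\gamma-1}\right)\frac{c_0\log k}{k}.$$
It remains to choose $k$ so that the last term is at most $\epsilon$, and to output $\rho_k$. $\square$

\begin{thebibliography}{99}

\bibitem{AH} J.~Balogh, J.~B\'ek\'esi, G.~D\'osa, L.~Epstein, and A.~Levin. A new and improved algorithm for online bin packing. In {\em Proc. ESA}, 2018. arXiv:1707.01728.

\bibitem{LB} J.~Balogh, J.~B\'ek\'esi, G.~D\'osa, L.~Epstein, and A.~Levin. A new lower bound for classic online bin packing. {\em Algorithmica}, 83, 2021. arXiv:1807.05554.

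\bibitem{BBG} J.~Balogh, J.~B\'ek\'esi, and G.~Galambos. New lower bounds for certain classes of bin packing algorithms. {\em Theoret. Comput. Sci.}, 440--441, 2012.

\bibitem{Chandra} B.~Chandra. Does randomization help in on-line bin packing? {\em Inform. Process. Lett.}, 43, 1992.

\bibitem{CYZ} L.~Chen, D.~Ye, and G.~Zhang. An asymptotic competitive scheme for online bin packing. {\em Theoret. Comput. Sci.}, 607, 2015.

\bibitem{note} J.~Csirik, D.~S. Johnson, and C.~Kenyon. On the worst-case performance of the Sum-of-Squares algorithm for bin packing. arXiv:cs/0509031, 2005.

\bibitem{sumsq} J.~Csirik, D.~S. Johnson, C.~Kenyon, J.~B. Orlin, P.~W. Shor, and R.~R. Weber. On the Sum-of-Squares algorithm for bin packing. {\em J. ACM}, 53, 2006.

\bibitem{CJK99} J.~Csirik, D.~S. Johnson, C.~Kenyon, P.~W. Shor, and R.~R. Weber. A self organizing bin packing heuristic. In {\em Proc. ALENEX}, 1999.

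\bibitem{FL} W.~Fernandez de la Vega and G.~S. Lueker. Bin packing can be solved within $1+\epsilon$ in linear time. {\em Combinatorica}, 1, 1981.

\bibitem{FR} J.~Ferrante and C.~Rackoff. A decision procedure for the first order theory of real addition with order. {\em SIAM J. Comput.}, 4, 1975.

\bibitem{GMMW} E.~G\"unther, O.~Maurer, N.~Megow, and A.~Wiese. A new approach to online scheduling: Approximating the optimal competitive ratio. In {\em Proc. SODA}, 2013.

\bibitem{GR} V.~Gupta and A.~Radovanovi\'c. Interior-point-based online stochastic bin packing. {\em Oper. Res.}, 68, 2020.

\bibitem{HSST} J.~Hershberger, N.~Shrivastava, S.~Suri, and C.~D. T\'oth. Adaptive spatial partitioning for multidimensional data streams. {\em Algorithmica}, 46, 2006.

\bibitem{KL} S.~Kamali and A.~L\'opez-Ortiz. An all-around near-optimal solution for the classic bin packing problem. arXiv:1404.4526, 2014.

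\bibitem{LL} C.~C. Lee and D.~T. Lee. A simple on-line bin-packing algorithm. {\em J. ACM}, 32, 1985.

\bibitem{Martin} Karyamsetty Martin. Tightening the online bin packing gap from both sides, and the limits of the current methods. arXiv:2610.32367, 2026.

\bibitem{PR} S.~Pettie and V.~Ramachandran. An optimal minimum spanning tree algorithm. {\em J. ACM}, 49, 2002.

\bibitem{RT} W.~T. Rhee and M.~Talagrand. On-line bin packing of items of random sizes, II. {\em SIAM J. Comput.}, 22, 1993.

\bibitem{Spencer} J.~Spencer. Balancing games. {\em J. Combin. Theory Ser. B}, 23, 1977.

\end{thebibliography}
\end{document}
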